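# Minimax Discriminant Analysis with High-dimensional Mixed Variables and the Entropy of Lipschitz Functions on the Hamming Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the location model for mixed data, the discriminant direction for $p$ continuous variables is a function of $d$ binary variables. We determine how well one can classify when this function is only known to be Lipschitz in the Hamming distance. With $n=d^\kappa$ observations and Lipschitz constant of the critical order $d^{-1/2}$, the minimax excess misclassification rate is of order $1/(\kappa\log\kappa)$, for every large fixed $\kappa$ as $d\to\infty$. The same rate holds for estimating the direction, whereas every linear smoother has worst-case squared error at least of order $1/\kappa$. These results follow from a new entropy theorem: the class of such Lipschitz functions on $\{0,1\}^d$ has $L^2$ metric entropy $d^{\Theta(\epsilon^{-2}/\log(1/\epsilon))}$. Thus the exponent $\epsilon^{-2}$ given by low-degree approximation, which is sharp for Sobolev classes on the cube and for Lipschitz functions in Gaussian space, is not sharp for the Hamming distance.

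## 1 Introduction

Many classification problems involve a long vector of measurements together with a long vector of indicators. Laboratory values come with lists of symptoms, and gene expression levels come with mutation profiles. The best way to combine the measurements may depend on the indicators. But $d$ indicators define $2^d$ cells, so a new observation almost always falls in a cell with no training data. It is natural to assume that nearby cells have similar classification rules, and to ask how much this assumption is worth.

A simple example shows that the answer is not obvious. Split the indicators $u_1,\dots,u_d$ into $\lfloor d/k\rfloor$ disjoint groups $B$ of size $k$, choose signs $\varepsilon_B$, and put
$$b(u)=\frac1{2\sqrt d}\sum_B\varepsilon_B\prod_{j\in B}(2u_j-1).\tag{1}$$
Changing one indicator changes $b$ by at most $d^{-1/2}$. The variance of $b$ is about $1/(4k)$, and all of it lies in interactions of order $k$. A method that estimates every such interaction needs about $d^k$ observations. Yet $b$ is described by only $O(d\log d)$ bits. The question is whether all Lipschitz functions have such economical descriptions, or whether some are as complex as a generic polynomial of degree $k$.

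**The setup.** We observe $n$ independent copies of $(\mathbf Z,\mathbf U,L)$, where $\mathbf Z\in\mathbb R^p$, $\mathbf U\in\{0,1\}^d$, and $L\in\{1,2\}$ is the class label. In the location model [18, 13], given $\mathbf U=u$ and $L=i$, the vector $\mathbf Z$ has distribution $N(\mu_i(u),\Sigma(u))$. The posterior log-odds of class 1 are then
$$D_\theta(z,u)=\alpha(u)+\beta(u)^\top z,\qquad \theta=(\alpha,\beta),$$
where
$$\beta=\Sigma^{-1}(\mu_1-\mu_2),\qquad \alpha=\eta-\beta^\top\frac{\mu_1+\mu_2}2,\qquad \eta(u)=\log\frac{P(L=1\mid \mathbf U=u)}{P(L=2\mid \mathbf U=u)}.$$
The Bayes rule chooses class 1 when $D_\theta>0$. We write $R(\phi)$ for the misclassification rate of a classifier $\phi$ and $R^*$ for the Bayes risk.

**A Lipschitz location model.** Jiang, Leng, Wang, Yang and Yu [9] proposed to let both $p$ and $d$ diverge and to treat $\beta$ as a smooth function of the cell. We take smoothness to mean that one indicator moves $\beta$ by $O(d^{-1/2})$. This is the critical scale. For a constant of smaller order and independent indicators, the Efron–Stein inequality makes $\beta$ asymptotically constant. It is also the scale of Models 1–3 in the simulations of [9].

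**Our contributions.** For $n=d^\kappa$, we prove that the minimax excess misclassification rate in this model is of order $1/(\kappa\log\kappa)$. Equivalently, the sample size needed for excess risk $\delta$ is
$$d^{\,\Theta(1/(\delta\log(1/\delta)))}.$$
No smoothness of $\Sigma(u)$ is required, and $p$ may be as large as $e^{\sqrt n}$. We also show that no choice of kernel or bandwidth lets a linear smoother estimate $\beta$ at the optimal rate.

The main work is to find the metric entropy of Lipschitz functions on the cube. For this we prove a structure theorem: a uniform bound on the discrete gradient forces the tensors of high-order interactions to have low rank across certain unbalanced cuts.

**Prior work.** The location model is due to Olkin and Tate [18], and Krzanowski [13] used it for discrimination. Smoothing over binary cells goes back to Aitchison and Aitken [1]. Jiang et al. [9] combined this smoothing with an $\ell_1$ penalty in high dimensions. Their risk bound contains a smoothing bias that is assumed to vanish, and they give no lower bound.

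The best general upper bound we know of for Hamming-Lipschitz functions comes from the low-degree algorithm of Linial, Mansour and Nisan [14]. It gives squared error $O(1/\kappa)$ and entropy $d^{O(1/\epsilon^2)}$. Two recent papers show that these orders are sharp in neighbouring problems. Biau [2] does so for the larger class of functions on the cube whose gradient is bounded in mean square. Bizeul and Klartag [3] do so for Euclidean Lipschitz functions under Gaussian and certain other log-concave measures. Like [3], we use random polynomials for the lower bound. Eskenazis, Ivanisvili and Streck [6] estimate the entropy of bounded polynomials of a given degree, which is a much smaller class.

Our upper bound uses the principle that a polynomial decomposes into nearly Gaussian factors whose matrix flattenings have small norm. This principle is due to Kane [12] and De and Servedio [5]; see Jones [10] for a recent treatment. The Gaussian limit is of the type in Nualart and Peccati [16], and we prove it by the Stein argument of Nourdin, Peccati and Reinert [15]. The new point is that the decompositions of the $d$ partial derivatives of a single function constrain one another. We also use the subadditivity of matrix entropy, in the form given by Chen and Tropp [4].

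**Content of the paper.** Section 2 specifies the model and the estimator. Section 3 states the results, and Section 4 discusses their scope. All proofs are in Section 5.

## 2 Lipschitz Location Model: Estimation

Fix $M\ge2$. Let $\mathcal P_M$ be the set of product measures on $\{0,1\}^d$ with success probabilities in $[1/M,1-1/M]$. Let $\mathcal M$ be the set of location models that satisfy the following conditions.

- **(C1).** The law of $\mathbf U$ is at most $M\nu$ for some $\nu\in\mathcal P_M$.
- **(C2).** For every $u$, the eigenvalues of $\Sigma(u)$ lie in $[1/M,M]$, $|\mu_i(u)|_2\le M$, and $\beta(u)^\top\Sigma(u)\beta(u)\ge1/M$.
- **(C3).** $\theta(u)=\theta^0(u)+(\mathbf A^\top u,0,\dots,0)$, where $|\mathbf A|_1\le M$ and, for all $u,v$,
$$|\theta^0(u)|_1\le M,\qquad|\theta^0(u)-\theta^0(v)|_1\le M|u-v|_1/\sqrt d .$$

The measure $\nu$ is unknown. The $\ell_1$ bound in (C3) is a sparsity condition that lets the support of $\beta(u)$ vary with $u$. The term $\mathbf A^\top u$ allows a linear intercept of the kind used in [9].

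Let $\Theta$ be the set of functions satisfying (C3). Let $n=\lceil d^\kappa\rceil$, $k=\lfloor\kappa/12\rfloor$ and $\delta=C_1M(k\log k)^{-1/2}$, where $C_1$ is a large absolute constant. For each $\nu'\in\mathcal P_M$ with success probabilities in $1/M+\mathbb Z/d$, choose a maximal $\delta$-separated subset of $\Theta$ for the norm $(\int|\theta|_2^2\,d\nu')^{1/2}$. Let $\Theta_n$ be the union of these sets. With $\psi(t)=1/(1+e^{-t})$, define
$$\hat\theta=(\hat\alpha,\hat\beta)\in\arg\min_{\theta\in\Theta_n}\sum_{j=1}^n\big[I(L_j=1)-\psi(D_\theta(\mathbf Z_j,\mathbf U_j))\big]^2 .\tag{2}$$
The classifier $\hat\phi$ chooses class 1 when $D_{\hat\theta}>0$. Estimation over a net is standard. The difficulty is to bound the size of $\Theta_n$.

## 3 Theoretical Results

We write $[q]=\{1,\dots,q\}$. The symbol $\|\cdot\|$ denotes the $L^2(\nu)$ norm of a function and the Euclidean norm of a tensor. Constants $c,C$ may change from line to line. They are absolute, except in Theorem 3.3 and its proof, where they depend on $M$.

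### 3.1 Entropy of Lipschitz functions

Let
$$\mathcal L_d=\big\{f:\{0,1\}^d\to[-1,1]\ :\ |f(u)-f(v)|\le|u-v|_1/\sqrt d\big\},$$
and let $N(\epsilon,\nu)$ be its covering number in $L^2(\nu)$.

**Theorem 3.1.** *There are absolute constants $C,k_0$ such that the following hold for all integers $k\ge k_0$ and $d\ge d_0(k,M)$.*

*(i) For every $\nu\in\mathcal P_M$,*
$$\log N\Big(\frac{C}{\sqrt{k\log k}},\nu\Big)\le d^{5k}.$$

*(ii) For the uniform measure $\nu$,*
$$\log N\Big(\frac1{32\sqrt{k\log k}},\nu\Big)\ge\frac15\binom dk .$$

Hence, for the uniform measure, small fixed $\epsilon$ and large $d$,
$$\frac{\log\log N(\epsilon,\nu)}{\log d}\asymp\frac1{\epsilon^2\log(1/\epsilon)} .$$

Part (i) rests on a structure theorem, which needs some notation. Let $x_j$ be $u_j$ standardized under $\nu$, and write $f=\sum_S\hat f(S)x_S$ with $x_S=\prod_{j\in S}x_j$. Let $f^{=q}$ be the part of degree $q$, and put $\partial_if=\sum_{S\ni i}\hat f(S)x_{S\setminus i}$. For $f\in\mathcal L_d$ we have $|\partial_if|\le d^{-1/2}$ pointwise. Define the symmetric tensor
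$$T_q(i_1,\dots,i_q)=\hat f(\{i_1,\dots,i_q\})/\sqrt{(q-1)!}$$
for distinct indices, and set it to zero otherwise. Then
$$\|T_q\|^2=q\|f^{=q}\|^2,\qquad\sum_q\|T_q(i,\cdot)\|^2\le\frac1d,\qquad\sum_q\|T_q\|^2\le1.\tag{3}$$

The positions $1,\dots,q$ are called *modes*. Fixing the indices $i_J$ in a set $J$ of modes gives a *slice with root $J$*. For a set $X$ of the remaining modes, the *rank across $X$* of the slice is its rank as a matrix with rows indexed by $i_X$. Put $\Lambda=\lceil\log k\rceil$ and $K=k\Lambda$.

**Proposition 3.2.** *Let $k\ge k_0$, $d\ge d_0(k,M)$, $\nu\in\mathcal P_M$ and $f\in\mathcal L_d$. For $4k<q\le K$ and $w\in[\Lambda]$, there are integers $m_q<k$ and tensors $T_{q,w}=\sum_BT_{q,w,B}$ such that*
$$\sum_{4k<q\le K}\frac1\Lambda\sum_{w=1}^\Lambda\|T_q-T_{q,w}\|^2\le\frac C\Lambda .$$
*Here $B$ runs over the subsets of $[q]\setminus[m_q]$ that contain $m_q+1$ and have at most $2k$ elements. Each $T_{q,w,B}$ has norm at most $d$, and its slices with root $[m_q]$ have rank at most $2^{-K}d^{(w+2)/\Lambda}$ across $B$.*

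Roughly speaking, once a few indices are fixed, each further mode contributes a factor $d^{O(1/\log k)}$ to the number of parameters, rather than a factor $d$.

The reason is as follows. A generic interaction of high order contributes a Gaussian term to $\partial_if$. Since $\partial_if$ is bounded, the Gaussian tail must be cancelled by terms of degree at least three in that Gaussian. The symmetry of $T_q$ allows such terms a total weight of only $k^{-c}$. This limits the variance of the Gaussian term in $\sqrt d\,\partial_if$ to $O(1/\log k)$.

### 3.2 Misclassification rate

**Theorem 3.3.** *There are $\kappa_0,c,C>0$, depending only on $M$, with the following property. Let $\kappa\ge\kappa_0$, $d\ge d_0(\kappa,M)$, $n=\lceil d^\kappa\rceil$ and $2\le p\le e^{\sqrt n}$. Then*
$$\frac c{\kappa\log\kappa}\le\inf_{\tilde\phi}\sup_{\mathcal M}\{ER(\tilde\phi)-R^*\}\le\sup_{\mathcal M}\{ER(\hat\phi)-R^*\}\le\frac C{\kappa\log\kappa},$$
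*where the infimum is over all classifiers based on the sample. The same bounds hold for estimating $\beta$ under the loss $E|\tilde\beta(\mathbf U)-\beta(\mathbf U)|_2^2$, with the upper bound attained by $\hat\beta$.*

The lower bounds already hold in the following submodel. The classes are equally likely, $\mathbf U$ is uniform in each class, and
$$\Sigma=I,\qquad\mu_1=-\mu_2=\beta/2,\qquad\beta(u)=(1,b(u),0,\dots,0)^\top,\quad b\in\mathcal L_d.\tag{4}$$

### 3.3 Linear smoothers

Call $\tilde\beta(u)=\sum_{j\le n}w_j(u)\mathbf Z_j$ a *linear smoother* if the weights depend only on $u$ and on the observed cells and labels. This covers Nadaraya–Watson estimators, local polynomials, kernel ridge regression and Fourier projection. In (4) it covers the difference $\hat\mu_1-\hat\mu_2$ of the kernel estimators of [9], before penalization.

**Theorem 3.4.** *For $\kappa\ge\kappa_0$, $d\ge d_0(\kappa)$ and $n=\lceil d^\kappa\rceil$, every linear smoother has $E|\tilde\beta(\mathbf U)-\beta(\mathbf U)|_2^2\ge c/\kappa$ at some point of the submodel (4).*

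The proof is a familiar dimension count; compare [7, 11]. Together with Theorem 3.3, it shows that linear smoothers lose at least a factor of order $\log\kappa$.

## 4 Discussion

Hamming smoothness alone is enough to approach the Bayes risk with polynomially many observations, and Theorem 3.3 gives the order of the exponent. An optimal rule uses some interactions of order about $\kappa\log\kappa$, although the sample is only large enough to fit all interactions of order about $\kappa$.

The results have three limitations. First, $\kappa$ is large and fixed while $d$ grows, and our compactness argument gives no explicit $d_0$. Second, (2) searches an exponentially large set, and we do not know whether the rate can be attained in time polynomial in $n$. Third, (C1) allows only mild dependence among the indicators.

## 5 Appendix: Technical Lemmas and Proofs

### 5.1 A limit space of tensors

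Sections 5.1–5.4 prove Proposition 3.2. Fix a large $k$, and put $D=K\Lambda$ and $N_\ell=d^{\ell/\Lambda}$ for $0\le\ell\le\Lambda$. It suffices to show that every sequence $(f_d,\nu_d)$ with $d\to\infty$ contains a term satisfying the conclusion.

Fix such a sequence and a free ultrafilter on its indices. All limits in $d$ are taken along this ultrafilter. Constants in $O(\cdot)$ may depend on anything except $d$ and the tensor indices. Bounded sequences of tensors of order $q$, modulo null sequences, form a Hilbert space under the limiting inner product. We regard $T_q$ as an element of this space. We often use the fact that a self-adjoint operator preserving a closed subspace commutes with the projection onto it.

We need two families of orthogonal projections.

- For $X\subset[q]\setminus J$, let $\Pi_{J,X}$ project onto the closure of the tensors whose slices with root $J$ have rank $O(1)$ across $X$.
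- For modes $a\ne b$, let $E^\ell_{ab}$ project onto the closure of the tensors supported on $\{i_b\in\mathcal N(i_a)\}$ for some sets $\mathcal N(i)$ of size $O(N_\ell)$. Note that $E^\Lambda_{ab}=I$.

Multiplication by any bounded function of the indices commutes with $E^\ell_{ab}$. Multiplication by a bounded function of $i_J$ commutes with $\Pi_{J,X}$.

**Lemma 5.1.**

*(a) $\Pi_{J,X}V$ is the limit, as $r\to\infty$, of the tensors obtained by keeping the $r$ leading singular terms of each slice. This truncation is the result of applying an orthogonal projection, depending on $i_J$, to either side of the cut.*

*(b) Suppose $V=\prod_GA^G(i_J,i_G)$, where $G$ runs over a partition of $[q]\setminus J$, and let $J'\supset J$. Then $\Pi_{J',X}V$ is the limit of the products obtained by truncating each factor separately.*

*(c) $E^\ell_{ab}V$ is the limit of the tensors obtained by keeping, for each $i_a$, the $\lceil rN_\ell\rceil$ values of $i_b$ that carry the most squared norm.*

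*(d) The projections $\Pi_{J,X}$ and $\Pi_{J',X'}$ commute if $J\subset J'$. The $E^\ell_{ab}$ commute with one another, and with $\Pi_{J,X}$ if $a\in J$ or $b\in J$.*

*(e) On a joint eigenspace of the $\Pi_{J,X}$ with fixed root $J$, the sets $X$ with eigenvalue 1 are the unions of blocks of a partition of $[q]\setminus J$. Enlarging the root refines this partition on the remaining modes.*

*Proof.* In (a)–(c) the approximants lie in the required subspace and have orthogonal increments, so they converge. In (a) and (b), each slice of the remainder has operator norm at most $r^{-1/2}$ times the norm of the corresponding slice of $V$. Its inner product with a tensor whose slices have bounded rank is therefore $O(r^{-1/2})$. In (c), each discarded pair $(i_a,i_b)$ carries at most a fraction $1/(rN_\ell)$ of the squared norm at $i_a$, and the same bound follows.

By (b), $\Pi_{J',X'}$ preserves the closed span of products across $X$ with root $J$, which is the range of $\Pi_{J,X}$. By (c), $E^\ell_{ab}V$ is a limit of multiples of $V$ by indicators depending on $(i_a,i_b)$. These do not enlarge supports. They do not increase the ranks of slices when $a$ or $b$ is in the root. This proves (d).

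Applying (b) to a product across $X$ gives $\Pi_{J,X'}\Pi_{J,X}\le\Pi_{J,X\cap X'}$. So the sets with eigenvalue 1 are closed under intersection, and they are clearly closed under complement. Finally, $\Pi_{J,X}\le\Pi_{J',X\setminus J'}$. This proves (e). ∎

### 5.2 Private factors

Fix a root mode $a$ and a level $\ell$. A *field* on a set $X$ of other modes is a sequence of families $(A_i)_{i\in[d]}$ of tensors on $X$ with $\|A_i\|=O(1)$. We identify it with the tensor $d^{-1/2}A_{i_a}(i_X)$, and we work in the closure of the space of fields. By (3), $T_q$ is a field for every choice of root mode. Products of fields on disjoint sets are taken for each $i$ separately.

Let $\|A_i\|_\square$ be the largest operator norm of $A_i$ across a nontrivial cut of $X$, and zero if $|X|=1$. We call a field

- *irreducible* if $d^{-1}\sum_i\|A_i\|_\square^2\to0$, or equivalently if $\Pi_{a,Y}A=0$ for all $\emptyset\ne Y\subsetneq X$;
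- *simple* if $A_i$ takes $O(d/N_\ell)$ distinct values;
- *shared* if it lies in the closed span of the simple fields;
- *private* if it is irreducible, orthogonal to all simple fields, and $|X|\ge k$.

A field is *elementary* if it is a product of irreducible fields in which every factor of order at least $k$ is private or shared. Let $\Omega_X$ project onto the closed span of the fields $A\otimes R$ with $A$ private on $X$. Define
$$\mathsf n_\ell=\sum_X\Omega_X,\qquad\mathsf t_\ell=\sum_{b\ne a}E^\ell_{ab}.$$
Thus $\mathsf n_\ell$ counts private factors, and $\mathsf t_\ell$ counts the modes confined to $O(N_\ell)$ values given $i_a$. Every field is simple at level 0, so $\mathsf n_0=0$.

**Lemma 5.2.**

*(a) The elementary fields have dense span.*

*(b) $\Omega_X$ fixes an elementary field that has a private factor on $X$, and annihilates every other elementary field.*

*(c) The $\Omega_X$ commute with one another, with every $E^{\ell'}_{ab}$, and with multiplication by $I(i_b\ne i_c)$ for non-root modes $b,c$.*

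*(d) Let $A$ be a field and $A'$ a private field on $X$, and let $\epsilon>0$. There is a set $Z$ of size $o(d)$ such that, for each $i$, at most $N_\ell$ indices $j\notin Z$ satisfy $|\langle A_i,A'_j\rangle|>\epsilon$.*

*Proof.* First, a projection $P$ that commutes with all indicators $1_Z(i)$ maps fields to fields. Indeed, suppose $\|A_i\|\le1$ and take $Z=\{i:\|(PA)_i\|>2\}$. Then $\|1_ZPA\|\le\|1_ZA\|$ forces $1_ZPA=0$. This applies to $\Pi_{a,Y}$, to $E^{\ell'}_{ab}$, and to the projection onto shared fields.

The truncations in Lemma 5.1(a) and (c) depend only on the value of $A_i$, so they preserve simple fields. Hence $\Pi_{a,Y}$ and $E^{\ell'}_{ab}$ commute with the projection onto shared fields.

(a) A field is the sum of its irreducible part $\prod_Y(I-\Pi_{a,Y})A$ and a limit of finite sums of products of fields of lower order. If its order is at least $k$, the irreducible part is the sum of an irreducible shared field and a private field. Now use induction on the order.

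(b) Consider the inner product of an elementary field with $A\otimes R$, where $A$ is private on $X$. If $X$ cuts one of the factors, it vanishes because that factor is irreducible. If $X$ is the union of several blocks, it vanishes because $A$ is irreducible. If $X$ carries a shared factor $A'$, then $A$ is orthogonal to every bounded scalar multiple $(c_iA'_i)$, and it vanishes again.

(c) The first claim follows from (a) and (b). On a product, $E^{\ell'}_{ab}$ acts only on the factor containing $b$, and it preserves irreducible, shared and private fields. This gives the second claim.

For the third, we show that the multiplier preserves the range of $\Omega_X$. This is clear if $b,c\notin X$. If only $b$ lies in $X$, the diagonal part of $A\otimes R$ is null, since $\|A_i(j,\cdot)\|\le\|A_i\|_\square$. If $b,c\in X$, the multiplier preserves simple fields and hence their orthogonal complement. It also at most doubles $\|\cdot\|_\square$, because $I(j\ne j')=1-E\varepsilon_j\varepsilon_{j'}$ for independent random signs.

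(d) Start with $Z$ empty. While some $i$ violates the conclusion, add its offending indices $j$ to $Z$ and set $B_j=\pm A_i$ so that $\langle B_j,A'_j\rangle>\epsilon$. There are at most $d/N_\ell$ steps. Extended by zero, $B$ is therefore simple, and $0=\langle B,A'\rangle\ge\epsilon\lim|Z|/d$. ∎

The next lemma is where the symmetry of $T_q$ matters most. It is modelled on the fact that three vertices of a tree have only one median.

**Lemma 5.3.** *For $q\le D$,*
$$\|I(\mathsf n_\ell\ge3,\ \mathsf t_\ell\le\sqrt k)\,T_q\|^2\le C\Lambda^6k^{-1/2}\|T_q\|^2.$$

*Proof.* We may assume $q>3k$. Let $m=\lfloor\sqrt k/2\rfloor$. For $a\le m$, take $a$ as the root. Let $Q_a$ project onto the part where the last three modes lie in three different private factors and $E^\ell_{ab}=0$ for all $b\in[m]\setminus\{a\}$. By Lemma 5.2 and its proof, the range of $Q_a$ is spanned by elementary fields. We claim that these ranges are mutually orthogonal.

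Let $V$ and $V'$ be such fields for roots $a\ne b$. Mode $b$ lies in at most one of the three distinguished factors of $V$, and mode $a$ lies in at most one of those of $V'$. So one of the last three modes lies both in a private factor $A$ of $V$, on a set $X\not\ni b$, and in a private factor $A'$ of $V'$, on a set $X'\not\ni a$. The slices at $(i_a,i_b)=(i,j)$ are
$$V_{ij}=A_i\otimes R_{ij},\qquad V'_{ij}=A'_j\otimes R'_{ij},$$
where $\sum_j\|R_{ij}\|^2=O(1/d)$ and $\sum_i\|R'_{ij}\|^2=O(1/d)$.

Suppose $X\ne X'$. The two sets meet, so one cuts the other; say $X'$ cuts $X$. Then
$$|\langle V_{ij},V'_{ij}\rangle|\le\|A_i\|_\square\|R_{ij}\|\|V'_{ij}\|,$$
and the sum over $i,j$ tends to zero by Cauchy–Schwarz.

Suppose $X=X'$. Then $\langle V_{ij},V'_{ij}\rangle=\langle A_i,A'_j\rangle\langle R_{ij},R'_{ij}\rangle$. Apply Lemma 5.2(d). Pairs with $|\langle A_i,A'_j\rangle|\le\epsilon$ contribute $O(\epsilon)$, and pairs with $j\in Z$ contribute $o(1)$. There remain at most $N_\ell$ values of $j$ for each $i$, and these contribute $o(1)$ because $E^\ell_{ab}V=0$. Letting $\epsilon\to0$ proves the claim.

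By symmetry, $\|Q_1T_q\|^2\le\|T_q\|^2/m$. Now average $Q_1$ over all permutations of the modes $2,\dots,q$. Consider a joint eigenspace of the $\Omega_X$ and the $E^\ell_{1b}$ on which $\mathsf n_\ell\ge3$ and $\mathsf t_\ell\le\sqrt k$. On it, the average is at least
$$(k/q)^3\Big(1-\frac{m\sqrt k}{q-4}\Big)\ge\frac1{2\Lambda^6}.$$
Since $T_q$ is symmetric, the lemma follows. ∎

### 5.3 Consequences of a bounded gradient

For a tensor $A$ of order $r$, put
$$\operatorname{pol}(A)=(r!)^{-1/2}\sum_{j_1,\dots,j_r\text{ distinct}}A(j_1,\dots,j_r)x_{j_1}\cdots x_{j_r}.$$
This map depends only on the symmetric off-diagonal part of $A$, and it is an isometry on that part. We have $\operatorname{pol}(T_q(i,\cdot))=(\partial_if)^{=q-1}$ and $\operatorname{pol}(T_q)=\sqrt q\,f^{=q}$. For polynomials $y$ and $F$, put
$$y\diamond F=\sum_{S\cap S'=\emptyset}\hat y(S)\hat F(S')x_{S\cup S'},\qquad y^*F=\sum_{S\subset S'}\hat y(S)\hat F(S')x_{S'\setminus S}.$$
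Then $\operatorname{pol}(A\otimes R)$ is a constant multiple of $\operatorname{pol}(A)\diamond\operatorname{pol}(R)$.

We use the standard consequence of hypercontractivity [17, Chapters 9–10] that all $L^r(\nu)$ norms, $1\le r<\infty$, are equivalent on polynomials of bounded degree, uniformly in $d$ and $\nu\in\mathcal P_M$.

**Lemma 5.4.** *Consider sequences of finitely many polynomials $y_t,F_0,F_t,F_{tt'}$ of bounded degrees and norms. Suppose $y_t=\operatorname{pol}(A_t)$, where $A_t$ is symmetric, off-diagonal and of fixed order at least two. Suppose also that $\|A_t\|_\square\to0$, and that $\|y_t^*F\|\to0$ for each $F$ among $F_0,F_{t'},F_{t't''}$. Put*
$$h=\sum_ty_t\diamond F_t+\sum_{t,t'}y_t\diamond y_{t'}\diamond F_{tt'}.$$
*Then, for any functions $g$ with $|g|\le1$ and any fixed $s\ge1$,*
$$\|h\|^2\le C/s+Ce^s\|F_0+h-g\|^2+o(1),$$
*where $C$ is absolute.*

*Proof.* Let $y=\operatorname{pol}(A)$ be one of the $y_t$, and let $F$ be any polynomial of bounded degree and norm. Since $x_j^2=1+\gamma_jx_j$ with $\gamma_j=O(1)$,
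$$yF=\sum_{S,S'}\hat y(S)\hat F(S')\,x_{S\triangle S'}\prod_{j\in S\cap S'}(1+\gamma_jx_j).$$
Expand the last product, and let $R$ be the tensor of a homogeneous part of $F$. The terms containing some $\gamma_j$ have total squared norm
$$O\Big(\sum_j\|A(j,\cdot)\|^2\|R(j,\cdot)\|^2\Big)=O(\|A\|_\square^2).$$
The other terms with $|S\cap S'|=r$ come from contracting $A$ with $R$ along $r$ modes. They have norm $O(\|A\|_\square)$ when $0<r<\deg y$.

Put $\Gamma(y,F)=(\deg y)^{-1}\sum_j\partial_jy\,\partial_jF$. It has the same expansion, with the $\gamma$-free terms weighted by $r/\deg y$. Therefore
$$yF=y\diamond F+y^*F+o(1),\qquad\Gamma(y,F)=y^*F+o(1).\tag{5}$$
In particular, $\Gamma(y_t,y_{t'})=Ey_ty_{t'}+o(1)$, and $\Gamma(y_t,F)=o(1)$ for each $F$ in the list.

Let $\mathbf W$ be the vector of all the polynomials in the statement, and let $\Phi$ have bounded second derivatives. Taylor's formula gives $\partial_j\Phi(\mathbf W)=\nabla\Phi(\mathbf W)\cdot\partial_j\mathbf W+O(|\partial_j\mathbf W|^2)$. Moreover,
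$$\sum_jE|\partial_jy||\partial_j\mathbf W|^2\le\max_j\|\partial_jy\|\sum_j\|\partial_j\mathbf W\|_{L^4}^2=o(1).$$
Hence, in $L^1$,
$$\Gamma(y,\Phi(\mathbf W))=\nabla\Phi(\mathbf W)\cdot\Gamma(y,\mathbf W)+o(1).\tag{6}$$
Using (5), and (6) for the products $y_{t'}F_{tt'}$, we obtain
$$h=\sum_ty_tF_t+\sum_{t,t'}(y_ty_{t'}-Ey_ty_{t'})F_{tt'}+o(1).$$

It suffices to prove the lemma along a subsequence on which $\mathbf W$ converges in law, and hence in all moments, to some $(\mathbf y,\mathbf F)$. Apply the identity $E[y\Phi(\mathbf W)]=E\Gamma(y,\Phi(\mathbf W))$ and (6) to complex exponentials $\Phi$. The characteristic function $\chi(\xi,\zeta)$ of $(\mathbf y,\mathbf F)$ then satisfies $\nabla_\xi\chi=-\operatorname{Cov}(\mathbf y)\xi\,\chi$. So $\mathbf y$ is centered Gaussian and independent of $\mathbf F$.

The limit $H$ of $F_0+h$ is quadratic in $\mathbf y$, with conditional mean $F_0$ given $\mathbf F$. Let $H'$ be obtained by replacing $\mathbf y$ with an independent copy $\mathbf y'$. Given $\mathbf F$ and $\mathbf y+\mathbf y'$, the difference $H-H'$ is a centered Gaussian. Its conditional variance $v$ satisfies $Ev=2\lim\|h\|^2$.

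Every $G\sim N(0,v)$ satisfies
$$v\le16/s+Ce^sE(|G|-2)_+^2 .$$
Indeed, if $sv\ge16$, then $(|G|-2)^2\ge sv/4$ on the event $|G|\ge\sqrt{sv}$, which has probability at least $ce^{-s}$. Apply this conditionally to $H-H'$. The lemma follows from
$$E(|H-H'|-2)_+^2\le4E(|H|-1)_+^2\le4\liminf\|F_0+h-g\|^2.\qquad∎$$

**Lemma 5.5.** *For every level $\ell$,*
$$\sum_{q\le K}\|I(\mathsf n_\ell\ge1,\ \mathsf t_\ell\le k^{1/4})\,T_q\|^2\le C/\Lambda .$$

*Proof.* Take mode 1 as the root. Let $\mathcal N(i)$ be the union over $q\le D$ of the sets in Lemma 5.1(c), with $r$ growing slowly with $d$. Then $I(i_b\in\mathcal N(i_1))T_q=E^\ell_{1b}T_q$ for all $2\le b\le q\le D$.

Let $g_i=\sqrt d\,\partial_if$, and put
$$g'_i=\sum_S(1-1/K)^{|S|}(1-k^{-1/4})^{|S\cap\mathcal N(i)|}\,\hat g_i(S)x_S .$$
This is an average of $g_i$ over independent resampling of coordinates, so $|g'_i|\le1$. For $q\le D$, its part of degree $q-1$ corresponds to the field
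$$T'_q=(1-1/K)^{q-1}(1-k^{-1/4})^{\mathsf t_\ell}T_q.$$

We discard three parts of $g'$. The degrees at least $D$ have squared norm at most $k^{-2}$. The part with $\mathsf t_\ell>\sqrt k$ has squared norm at most $\exp(-2k^{1/4})$. The remaining part with $\mathsf n_\ell\ge3$ is bounded by Lemma 5.3. For large $k$ these sum to less than $k^{-1/3}$.

What is left consists of the tensors $I(\mathsf n_\ell=j)T'_q$ for $j=0,1,2$. By Lemma 5.2, they are symmetric and off-diagonal in the non-root modes. They can be approximated arbitrarily well by finite sums of fields $R$, $A\otimes R$ and $A\otimes A'\otimes R$ respectively, where $A,A'$ are private and $\mathsf n_\ell R=0$.

Replace each $A$, $A'$ and $R$ by its symmetric off-diagonal part. This leaves the associated polynomials unchanged. By Lemma 5.2(c), it also preserves privacy and the condition $\mathsf n_\ell R=0$. If $R'$ is the contraction of a private $A$ with such an $R$ along all modes of $A$, then $\|R'\|^2=\langle R,A\otimes R'\rangle=0$.

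Thus the hypotheses of Lemma 5.4 hold uniformly for $i$ outside a set of size $o(d)$. Apply it with $g=g'_i$ and $s=(\log k)/6$, and average over $i$. This gives
$$\sum_{q\le D}\|I(1\le\mathsf n_\ell\le2)T'_q\|^2\le C/\log k+Ck^{-1/6}.$$
The same bound therefore holds with $I(\mathsf n_\ell\ge1)$. When $q\le K$ and $\mathsf t_\ell\le k^{1/4}$, the multiplier defining $T'_q$ is at least $1/16$. The lemma follows. ∎

### 5.4 Proof of Proposition 3.2

Fix $4k<q\le K$. Write $T=T_q$ and assume $T\ne0$. Let $m_0=\lceil k^{4/5}\rceil$.

**Step 1: choice of the root.** By Lemma 5.1, the projections $\Pi_{[m],X}$ with $m_0\le m\le k$ and $E^\ell_{cb}$ with $b\le m_0<c$ all commute. Call their joint eigenprojections *atoms*. An atom $P$ determines successively finer partitions $\pi_m$ of $[q]\setminus[m]$, and a value 0 or 1 for each $E^\ell_{cb}$. Give it probability $\|PT\|^2/\|T\|^2$.

For $m_0\le m<k$, let $a=m+1$ and let $X$ be the block of $\pi_m$ containing $a$. Call step $m$ *good* if $|X|\le2k$, or if some block $X'\subset X$ of $\pi_{m+1}$ has both of the following properties.

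1. $|X\setminus X'|\le k$.
2. Whenever $b\le m_0$ and $E^\ell_{ab}=1$, there is $c\in X'$ with $E^\ell_{cb}=1$.

We count the bad steps on a given atom. If $|X|>2k$ and no block has property 1, then the step separates at least $k^2$ pairs of modes. This happens at most $\Lambda^2$ times.

Now fix $(b,\ell)$ and consider the steps at which $|X|>2k$, property 1 holds, and property 2 fails for this pair. At such a step, $X'$ has more than $k$ elements and contains no mode $c$ with $E^\ell_{cb}=1$. The block $X$ at a later such step does contain one, so it is disjoint from $X'$. Hence there are at most $\Lambda$ of these steps.

In total there are at most $\Lambda^2+m_0(\Lambda+1)\Lambda$ bad steps. For large $k$, some step $m=m_q$ is therefore bad with probability at most $k^{-1/6}$. Fix this step, and put $J=[m]$ and $a=m+1$. Let $\mathsf G$ be the sum of the atoms on which it is good.

**Step 2: shared factors give low rank.** Let $\mathcal R_w$ be the span of the tensors whose slices with root $J$ have rank $O(d^{(w+1)/\Lambda})$ across some fixed $B\ni a$ with $|B|\le2k$. Let $\mathcal Z$ be the span of the tensors supported on $\{i_b\in Z\}$ for some $b\le m_0$ and some $Z$ of size $o(d)$. Let $\tau$ be the least $\ell$ such that $E^\ell_{ab}=1$ for some $b\le m_0$. From now on, $\mathsf n_\ell$ and $\mathsf t_\ell$ refer to the root $a$.

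*Claim.* Let $P$ be a good atom, and let $\ell=(\tau-w)_+$ on it. Then $P$ maps the kernel of $\mathsf n_\ell$ into the closure of $\mathcal R_w+\mathcal Z$.

If $|X|\le2k$, this follows from $P\le\Pi_{J,X}$. So assume $|X|>2k$. By Lemma 5.2, it suffices to treat a product $V$ of fields in which every factor of order at least $k$ is simple. We have $PV=0$ unless $X'$ lies inside the set $G$ of modes of one factor. Since $|G|>k$, that factor has the form $A_{\lambda(i_a)}$, where the label $\lambda$ takes $O(d/N_\ell)$ values. Choose $b\le m_0$ and $c\in X'$ such that $E^\tau_{ab}=E^\tau_{cb}=1$ on $P$.

We first find sets $\mathcal N(\lambda)$ of size $O(N_\tau)$ such that $P\mathsf MV$ is arbitrarily close to $PV$, where $\mathsf M=I(i_b\in\mathcal N(\lambda(i_a)))$.

- If $b\in G$, apply Lemma 5.1(c) to $E^\tau_{ab}V$. The values of $i_b$ that are kept depend only on $\lambda(i_a)$.
- If $b\notin G$, approximate $E^\tau_{cb}V$ within $\epsilon$ by $\mathsf M'V$, where $\mathsf M'=I(i_b\in\mathcal N'(i_c))$ and $|\mathcal N'(\cdot)|=O(N_\tau)$. Let $\mathcal N(\lambda)$ consist of those $j$ for which $\{i_c:j\in\mathcal N'(i_c)\}$ carries more than a fraction $\epsilon^2$ of $\|A_\lambda\|^2$. Then $|\mathcal N(\lambda)|=O(N_\tau/\epsilon^2)$. Since $b$ and $c$ lie in different factors, $\|(I-\mathsf M)\mathsf M'V\|\le\epsilon\|V\|$. Hence
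$$\|P(I-\mathsf M)V\|\le\|(I-\mathsf M)E^\tau_{cb}V\|\le\epsilon(1+\|V\|).$$

Now $\sum_\lambda|\mathcal N(\lambda)|=O(dN_\tau/N_\ell)=O(d^{1+w/\Lambda})$. So the set $Z$ of indices lying in more than $d^{(w+1)/\Lambda}$ of the sets $\mathcal N(\lambda)$ has size $o(d)$. The part of $P\mathsf MV$ with $i_b\in Z$ belongs to $\mathcal Z$. It remains to treat $PV'$, where $V'=I(i_b\notin Z)\mathsf MV$. For each $i_J$, at most $d^{(w+1)/\Lambda}$ labels occur in $V'$.

Let $\mathcal U$ be the closure of the tensors whose slices with root $J$ have rank $O(d^{(w+1)/\Lambda})$ across $X'$. We show that $PV'\in\mathcal U$. Only the projections with roots $J$ and $J\cup a$, and the $E^{\ell'}_{c'b'}$, enter the definitions of $\mathsf G$ and $\tau$. So in the claim we may and do take $P$ to be an atom of this smaller family. Let $P_1$ be its factor with root $J\cup a$.

Consider products with root $J\cup a$ that have the same support restriction as $V'$, and whose factor on $G\setminus J$ depends on the root only through $(\lambda(i_a),i_J)$. By Lemma 5.1(b), every $\Pi_{J\cup a,Y}$ preserves their closed span. By the same lemma, $\Pi_{J\cup a,X'}$ maps this span into $\mathcal U$, since each label contributes bounded rank to each truncation. Thus $P_1V'\in\mathcal U$.

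The remaining projections preserve $\mathcal U\cap\operatorname{ran}P_1$. For $E^{\ell'}_{c'b'}$ this holds because $b'\in J$. The projection $\Pi_{J,Y}$ vanishes on $\operatorname{ran}P_1$ if $Y$ cuts $X'$. Otherwise, apply Lemma 5.1(a) on the side of the cut that does not contain $X'$. Hence $PV'\in\mathcal U$.

Finally, $PV'=\Pi_{J,X}PV'$. Approximate $PV'$ by a tensor whose slices have rank $O(d^{(w+1)/\Lambda})$ across $X'$, and truncate it on the side opposite to $X$. The result is again close to $PV'$. It keeps that rank bound, and it also has bounded rank across $X$. Its rank across $B=X\setminus X'$ is at most the product of the two ranks. Since $a\in B$ and $|B|\le k$, the claim follows.

**Step 3: summing over levels.** Define the projection
$$\mathsf N_w=\sum_{j=0}^\Lambda I(\tau=j)\,I(\mathsf n_{(j-w)_+}=0).$$
By the claim, $\mathsf G\mathsf N_wT$ lies in the closure of $\mathcal R_w+\mathcal Z$. Deleting $o(d)$ values of a root index preserves $\mathcal R_w$, and by (3) it fixes $T$. So the distance from $T$ to $\mathcal R_w$ equals its distance to $\mathcal R_w+\mathcal Z$. Therefore
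$$\operatorname{dist}(T,\mathcal R_w)^2\le\|T-\mathsf G\mathsf N_wT\|^2\le k^{-1/6}\|T\|^2+\|(I-\mathsf N_w)T\|^2 .$$
Since $\mathsf n_0=0$,
$$\sum_{w=1}^\Lambda\|(I-\mathsf N_w)T\|^2=\sum_{\ell=1}^{\Lambda-1}\|I(\mathsf n_\ell\ge1,\ \tau>\ell)T\|^2 .$$
Averaging over permutations of the modes other than $a$ gives
$$\|I(\mathsf t_\ell>k^{1/4},\ \tau>\ell)T\|^2\le(1-k^{1/4}/K)^{m_0}\|T\|^2\le k^{-1/6}\|T\|^2 .$$
Now sum over $q$. Lemma 5.5 holds for any root mode by symmetry, so with (3) it gives
$$\sum_{4k<q\le K}\frac1\Lambda\sum_{w=1}^\Lambda\operatorname{dist}(T_q,\mathcal R_w)^2\le2k^{-1/6}+\frac C\Lambda\le\frac{C'}\Lambda .$$
Choose nearly optimal elements of the spaces $\mathcal R_w$. Their components have norm $O(1)$ and rank $O(d^{(w+1)/\Lambda})$. So the proposition holds, with constant $2C'$, for all $d$ in a set belonging to the ultrafilter. ∎

### 5.5 Proof of Theorem 3.1(i)

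We use the following result [4, Theorems 1.3 and 1.5]. Let $\varphi(t)=t\log t$, and let $\mathbf Y$ be a positive semidefinite matrix that is a bounded function of finitely many independent random variables. Put $\mathsf H(\mathbf Y)=E\operatorname{tr}\varphi(\mathbf Y)-\operatorname{tr}\varphi(E\mathbf Y)$. Then
$$\mathsf H(\mathbf Y)\le\sum_aE\,\mathsf H_a(\mathbf Y),\tag{7}$$
where $\mathsf H_a$ is the same functional with expectations taken over the $a$-th variable only.

Let $\mathcal F\subset\mathcal L_d$ be $\epsilon$-separated, where $\epsilon=C_0K^{-1/2}$ and $C_0$ is large. Apply Proposition 3.2 to each $f\in\mathcal F$. Each slice of $T_{q,w}$ is a sum of at most $d^{(w+2)/\Lambda}\le d^2$ products $Y\otimes W$. Here $Y$ is a unit tensor on a set $B\ni m_q+1$ with $|B|\le2k$, and $\|W\|\le d$.

Round the entries of each $Y$ to multiples of $d^{-10k}$. This changes $T_{q,w}$ by $o(1)$. The integers $m_q$, the sets $B$ and the rounded tensors $Y$ take at most $\exp(d^{3k+3})$ values altogether. So they are constant on a subfamily $\mathcal F'$ with $|\mathcal F'|\ge|\mathcal F|\exp(-d^{3k+3})$.

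Fix $q$, put $J=[m_q]$, and fix $i_J$. Let $\xi^a$, $a\notin J$, be independent uniform vectors in $\{-1,1\}^d$. Define $\Psi(\xi)\in\mathbb R^{\mathcal F'}$ by
$$\Psi(\xi)_f=|\mathcal F'|^{-1/2}\Big\langle T^f_q(i_J,\cdot),\bigotimes_{a\notin J}\xi^a\Big\rangle .$$
Then $\varrho=E\Psi\Psi^\top$ is the normalized Gram matrix of the slices. Let $e_w$ be the average over $\mathcal F'$ of $\|(T_q-T_{q,w})(i_J,\cdot)\|^2$. For a positive semidefinite matrix $\varrho'$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, put
$$\mathsf S(\varrho')=\sum_j\lambda_j\log(\operatorname{tr}\varrho'/\lambda_j).$$

Write $\Psi=\mathbf M_a\xi^a$, where the matrix $\mathbf M_a$ does not depend on $\xi^a$, and put $\varrho_a=\mathbf M_a\mathbf M_a^\top$. Apply (7) to $\mathbf Y=\Psi\Psi^\top$. By Jensen's inequality, $\mathsf H(\mathbf Y)\ge\mathsf S(\varrho)$. Since $E_a|\Psi|^4\le3(E_a|\Psi|^2)^2$, Jensen's inequality also gives $\mathsf H_a(\mathbf Y)\le\mathsf S(\varrho_a)+(\log3)\operatorname{tr}\varrho_a$. Hence
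$$\mathsf S(\varrho)\le\sum_{a\notin J}\big[E\,\mathsf S(\varrho_a)+(\log3)\operatorname{tr}\varrho\big].\tag{8}$$

By symmetry all terms of this sum are equal, so take $a=m_q+1$. Replacing $T_q$ by $T_{q,w}$ replaces $\mathbf M_a$ by a matrix at mean squared Euclidean distance $e_w$ from it. This matrix has rank at most $d^{(w+2)/\Lambda}$. Indeed, each product $Y\otimes W$ contributes rank at most one, because $Y$ does not depend on $f$ and $W$ does not involve mode $a$. So the eigenvalues of $\varrho_a$ with index above $d^{(w+2)/\Lambda}$ have expected sum at most $e_w$.

Since $\sum_j1/(2j^2)\le1$, Gibbs' inequality gives $\mathsf S(\varrho_a)\le\sum_{j\le d}\lambda_j(\varrho_a)\log(2j^2)$. For $j\le d$,
$$\log j\le\frac{\log d}\Lambda\Big(3+\#\{w\in[\Lambda]:j>d^{(w+2)/\Lambda}\}\Big).$$
Substituting in (8), we get for large $d$
$$\mathsf S(\varrho)\le\frac{q\log d}\Lambda\Big(7\operatorname{tr}\varrho+2\sum_we_w\Big).$$

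As $\lambda_j(\varrho)\le\operatorname{tr}\varrho/j$, the eigenvalues of $\varrho$ beyond the first $d^k$ sum to at most $\mathsf S(\varrho)/(k\log d)$. This sum is the mean squared distance of the slices from a subspace of dimension at most $d^k$.

Now sum over $i_J$, use $f^{=q}=q^{-1/2}\operatorname{pol}(T_q)$, and sum over $4k<q\le K$. By (3) and Proposition 3.2, these degrees of $f$ lie within mean squared distance $C/(k\Lambda)=C/K$ of a subspace of dimension at most $Kd^{2k}$. The degrees above $K$ contribute at most $1/K$, by (3). Adding all polynomials of degree at most $4k$, we obtain a subspace of dimension at most $2d^{4k}$ from which $\mathcal F'$ has mean squared distance at most $C/K$.

If $C_0$ is large, half of $\mathcal F'$ lies within $\epsilon/4$ of this subspace. The projections of these functions are $\epsilon/2$-separated points of its unit ball. Comparing volumes gives $|\mathcal F'|\le2(5/\epsilon)^{2d^{4k}}$. Hence $\log|\mathcal F|\le d^{5k}$ for large $d$. A maximal separated set is a cover, so (i) follows. ∎

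### 5.6 Proof of Theorem 3.1(ii)

Work on $\{-1,1\}^d$, and write $x^A$ for $x$ with the coordinates in $A$ reversed. For independent standard normal variables $\xi_S$, put
$$H(x)=\binom dk^{-1/2}\sum_{|S|=k}\xi_Sx_S,\qquad F(x)=\min_{A\subset[d]}\{H(x^A)+t|A|\},\qquad t=8\sqrt{\frac{k\log k}d}.$$
The function $F$ is the usual lower Lipschitz envelope of $H$, and it is $t$-Lipschitz in the Hamming distance. We show that $F-H$ is nearly constant.

Fix $x$, and let $A^*$ attain the minimum. Then $H(x)-H(x^{A^*})\ge t|A^*|$. For $|A|=r$, the variance of $H(x)-H(x^A)$ is at most $4kr/d$. Hence
$$P(|A^*|=r)\le\binom dr\exp\Big(-\frac{t^2dr}{8k}\Big)\le\Big(\frac{ed}{rk^8}\Big)^r .$$
So the event $|A^*|>d/k^4$ has probability exponentially small in $d$.

Let $\Delta=F-H$. Using $A^*$ as a competitor at the point $x^{\{i\}}$ gives $\Delta(x^{\{i\}})-\Delta(x)\le\zeta_i(A^*)$, where
$$\zeta_i(A)=4\binom dk^{-1/2}\sum_{S\ni i,\ |S\cap A|\text{ odd}}\xi_Sx_S .$$
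The Gaussian vector $\zeta(A)$ has covariance with trace at most $16k^2|A|/d$. Its row sums, and hence its operator norm, are at most $16k^2/d$. There are at most $\exp(Cdk^{-4}\log k)$ sets of size at most $d/k^4$. Gaussian concentration and a union bound give
$$E\max_{|A|\le d/k^4}|\zeta(A)|_2^2\le Ck^{-2}\log k .$$
We always have $|\zeta(A)|_2^2\le16k\sum_S\xi_S^2$, so the exceptional event contributes $o(1)$. The Poincaré inequality on the cube now yields
$$E\operatorname{Var}_x\Delta\le\frac12E\,E_x\sum_i\big(\Delta(x^{\{i\}})-\Delta(x)\big)_+^2\le Ck^{-2}\log k+o(1).$$

Let $\sigma=1/(8\sqrt{k\log k})$, and let $f$ be $\sigma(F-E_xF)$ truncated to $[-1,1]$. Then $f\in\mathcal L_d$. Truncation is a contraction, $E_xH=0$, and $H(x)\sim N(0,1)$ for each $x$. It follows that $E\|f/\sigma-H\|^2\le1/32$ for large $k$ and $d$. So $\|f/\sigma-H\|\le1/4$ with probability at least $1/2$.

Suppose $N$ balls of radius $\sigma/4$ cover $\mathcal L_d$. Then, with probability at least $1/2$, $H$ lies in a union of $N$ fixed balls of radius $1/2$. By Anderson's inequality and the chi-square lower tail bound, each such ball has probability at most $\exp\{-\binom dk/4\}$. This proves (ii). ∎

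### 5.7 Proof of Theorem 3.3

**Size of the net.** Let $k=\lfloor\kappa/12\rfloor$, and let $\epsilon$ be the radius in Theorem 3.1(i). By Hoeffding's inequality, there are $r\le C\epsilon^{-4}\log(2p)$ vectors $s_1,\dots,s_r\in\{-1,1\}^{p+1}$ such that all entries of $r^{-1}\sum_js_js_j^\top-I$ are at most $\epsilon^2$ in absolute value. Then, for all $v\in\mathbb R^{p+1}$,
$$|v|_2^2\le\frac1r\sum_j(s_j^\top v)^2+\epsilon^2|v|_1^2 .$$
By (C3), each function $s_j^\top\theta^0/M$ belongs to $\mathcal L_d$. Record a nearest point to each of these functions in a minimal $\epsilon$-cover of $\mathcal L_d$ in $L^2(\nu')$. Also record $\mathbf A$ to $\ell_1$ accuracy $\epsilon$. Two elements of $\Theta$ with the same record are at distance at most $4M\epsilon<\delta$, if $C_1$ is large.

There are at most $(d+1)^d$ measures $\nu'$. Hence
$$\log|\Theta_n|\le rd^{5k}+O(d\log d)=o(n).$$
Every $\nu\in\mathcal P_M$ is at most $e^M\nu'$ for one of these measures. So by (C1), some $\theta'\in\Theta_n$ satisfies $E|\theta'(\mathbf U)-\theta(\mathbf U)|_2^2\le C\delta^2$.

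**Upper bounds.** Fix $\theta'\in\Theta$, and condition on $\mathbf U=u$ and $L$. The variables $D_\theta$ and $D_{\theta'}$ are jointly Gaussian with bounded second moments. Put $e=D_{\theta'}-D_\theta$. By (C2), $Ee^2\asymp|\theta'(u)-\theta(u)|_2^2$.

Since $Ee^4\le3(Ee^2)^2$, at least half of $Ee^2$ comes from the event that $|D_\theta|$ and $|D_{\theta'}|$ are below a large constant. On that range $\psi'$ is bounded below. Therefore
$$E\{\psi(D_{\theta'})-\psi(D_\theta)\}^2\asymp|\theta'(u)-\theta(u)|_2^2.\tag{9}$$

For responses and candidates in $[0,1]$, least squares over a finite class $\Theta_n$ has expected squared error at most twice the best in the class plus $C(1+\log|\Theta_n|)/n$ [8, Theorem 7.1]. With (9), this gives
$$E|\hat\theta(\mathbf U)-\theta(\mathbf U)|_2^2\le C\delta^2+o(1)\le\frac C{\kappa\log\kappa}.$$

The excess risk of the rule based on $\theta'$ is at most $E|D_\theta|I(|D_\theta|\le|e|)$. We show that, conditionally on $(\mathbf U,L)$, this is at most $CEe^2$. Write $e=\gamma D_\theta+e'$ with $e'$ independent of $D_\theta$. By (C2), $D_\theta$ has variance at least $1/M$. So $\gamma^2\le MEe^2$ and $Ee'^2\le CEe^2$.

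If $|\gamma|>1/2$, then $Ee^2\ge1/(4M)$ and the bound is trivial. Otherwise $|D_\theta|\le|e|$ implies $|D_\theta|\le2|e'|$. Since $D_\theta$ has a bounded density, the expectation is then at most $CEe'^2$. This proves the upper bound for $\hat\phi$.

**Lower bounds.** The submodel (4) is contained in $\mathcal M$. Now take $k=\lfloor\kappa\rfloor+1$. By Theorem 3.1(ii), $\mathcal L_d$ contains at least $\exp\{\binom dk/5\}$ functions with pairwise squared distances at least $c/(\kappa\log\kappa)$. The Kullback–Leibler divergence between the samples under $b$ and $b'$ is $n\|b-b'\|^2/8\le n/2$, and $n=o(\binom dk)$. By Fano's inequality, every procedure for identifying $b$ in this family fails with average probability at least $1/2$. This gives the lower bound for estimating $\beta$.

Let $\mathcal E_b(\phi)$ be the excess risk of a classifier under $b$. Fix $u$ and $z_2\in[1,2]$. The Bayes rules for $b$ and $b'$ disagree when $z_1$ lies between $-b(u)z_2$ and $-b'(u)z_2$. So at each such point, $\phi$ differs from one of them. On the middle half of this interval, both log-odds have absolute value at least $|b(u)-b'(u)|/4$. The log-odds are bounded there, and the densities of $(z_1,z_2)$ are bounded below. Integrating gives
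$$\mathcal E_b(\phi)+\mathcal E_{b'}(\phi)\ge c\|b-b'\|^2 .$$
Thus, for a small $c'$, a classifier has excess risk below $c'/(\kappa\log\kappa)$ for at most one member of the family. Fano's inequality completes the proof. ∎

### 5.8 Proof of Theorem 3.4

The second coordinate of $\tilde\beta$ lies in the span $\mathcal V$ of the $n$ weight functions. In the submodel (4), the law of $\mathcal V$ does not depend on $b$.

Let $k=\lfloor\kappa\rfloor+1$. Let $b_0$ be the function (1), with uniformly random groups and signs chosen independently of $\mathcal V$. Then $v=\|b_0\|^2$ is deterministic and tends to $1/(4k)$. The $\binom dk$ Fourier coefficients of degree $k$ are centered and uncorrelated, with equal variances. Hence
$$E\operatorname{dist}(b_0,\mathcal V)^2\ge\Big(1-n\Big/\binom dk\Big)v=(1-o(1))v.$$
Let $b\in\mathcal L_d$ be $b_0$ truncated to $[-1,1]$. Then $\|b-b_0\|^2\le E_ub_0^4\le3v^2$. Therefore, for large $\kappa$ and $d$,
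$$E\operatorname{dist}(b,\mathcal V)^2\ge(1-o(1))v/2-3v^2\ge c/\kappa .$$
Some realization of $b$ attains this bound. ∎
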